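# One Network-Wide Exchange Suffices for Multi-objective Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective multi-agent reinforcement learning (MOMARL), $N$ agents on a network of diameter $D$ balance $M$ conflicting objectives. Policy gradients are nearly local, but the weights that combine them depend on the whole network, and existing methods recompute these weights by global aggregation at every iteration. We show that one exchange suffices for the entire run. The agents broadcast the data of randomly sampled neighborhoods, rehearse the optimization on this sample, and replay the resulting weights locally. On every connected graph, the output is Pareto-stationary at rate $\mathcal O(1/T)$ with no error floor, and every update increases every objective. On graphs of polynomial growth of order $d$, the previous bound $\mathcal O(N/T)$ improves to $\mathcal O(1/(NT))$. There, per-agent accuracy $\epsilon$ takes $\tilde{\mathcal O}(1/\epsilon)$ environment steps and $D+\tilde{\mathcal O}((M+1/\epsilon)\epsilon^{-d-3})$ rounds of logarithmic-size messages. With more local computation, one exchange also yields the whole global Pareto front on these graphs. The coefficient one of $D$ is asymptotically optimal on all volume-doubling graphs.

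## 1 Introduction

Networked systems such as robot teams and traffic grids are judged by several criteria at once. A sacrifice in one region may be repaid in a distant one, so a good trade-off cannot be read from any single neighborhood.

Multi-gradient methods (Fliege & Svaiter, 2000; Désidéri, 2012; Sener & Koltun, 2018) reweight the objectives at every step to find a common ascent direction. Zhou et al. (2024) analyzed an actor-critic version for one agent. For general stochastic problems, Zhuo et al. (2026) reach squared residual $\epsilon$ with $\mathcal O(\epsilon^{-3/2})$ samples. Federated versions (Yang et al., 2023; Askin et al., 2024) now attain the stochastic rate $\mathcal O(T^{-2/3})$ (Zhao et al., 2026), with a server aggregation in each of the $T$ iterations. For a single objective, network locality removes the need to aggregate (Qu et al., 2022; Zhang et al., 2022). In that setting Wang et al. (2026) obtain per-agent stationarity in continuous spaces, up to a residual, from $\tilde{\mathcal O}(\epsilon^{-2})$ samples.

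The closest work is the distributed MOMARL algorithm of (Anonymous, n.d.), whose model we adopt. Its Theorem 2 bounds the average squared Pareto residual by $\mathcal O(N/T)$ plus truncation, sampling, critic and weight-computation errors. The critic error is left as a parameter. Each iteration runs $K_\lambda$ Frank–Wolfe steps, and each step waits for exact network averages, so the run needs at least $TK_\lambda D$ rounds. The theorem also does not say that any objective improves. This matters because stationarity alone can be obtained with fixed weights, possibly by sacrificing an objective.

We therefore ask: *How much network-wide communication is needed to reach Pareto-stationarity without degrading any objective?* Our contributions are as follows.

1. We give an algorithm with a single network-wide broadcast phase. It converges at rate $\mathcal O(1/T)$ with no error floor and improves all objectives at every update (Theorem 2). Under polynomial growth, it gains a factor $N^2$ over the earlier bound and takes $D$ rounds plus a term polylogarithmic in $N$.
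2. Under polynomial growth, we show that one such phase gives all agents a common approximation of the global Pareto front, together with policies that attain it (Theorem 3).
3. We prove that $(1-\mathcal O(\epsilon^{1/d}))D$ rounds are necessary on every volume-doubling graph. We also show that the additive term must be $\tilde\Omega(M/\epsilon)$ when $M\ge1/\epsilon$ (Theorem 4).

Several ingredients are known. Reusable scenarios come from Kearns et al. (1999) and Ng & Jordan (2000). Parnas & Ron (2007) simulate local algorithms on sampled neighborhoods, Devanur & Hayes (2009) learn prices from a sample, and Dwork et al. (2015) control adaptivity by description length. The new step is to sample once for a whole nonconvex, globally coupled trajectory: given its weights the trajectory is local, and the weights have a short description.

Table 1: Main symbols.

| Symbol | Meaning |
| --- | --- |
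| $n_k$ | Bound on the size of a $k$-hop neighborhood |
| $\Gamma(x)$ | Per-agent Pareto-stationarity gap |
| $G_i^m,\ g_i^m$ | Policy gradient of agent $i$ and its estimate |
| $J_i^m,\ f_i^m$ | Return of agent $i$ and its estimate |
| $p_i^m$ | Predicted progress in objective $m$ due to agent $i$ |
| $I,\ K$ | Sampled agents and their expected number |

## 2 The MOMARL problem formulation and preliminaries

### 2.1 Model of the MOMARL problem

The agents $1,\dots,N$ are the vertices of an undirected graph of diameter $D$. Let $\mathcal N_i^k$ be the closed ball of radius $k$ around $i$. Fix nondecreasing bounds $n_k$ with $\max_i|\mathcal N_i^k|\le n_k\le N$. *Polynomial growth of order $d\ge1$* means $n_k\le c_0(k+1)^d$.

**State and action**: Agent $i$ has at most $S$ states and at most $A$ actions, where $A\geq2$. The initial joint state has an arbitrary law $\rho$.

**Transitions**: The agents move conditionally independently. Agent $i$ uses an unknown kernel $\mathcal P_i(\cdot|z)$, where $z=(s_{\mathcal N_i^1},a_i)$ is its *local configuration*.

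**Rewards**: At time $k$, agent $i$ observes $r^m_{i,k}=r_i^m(s_{i,k},a_{i,k})$ for $m=1,\dots,M$. Objective $m$ has discount $\gamma_m\in(0,1)$, and $\gamma=\max_m\gamma_m$.

**Policies**: Write $x_i(s,a)=\pi_i(a|s)$. Let $X_i$ be the set of these tables and $X=\prod_iX_i$. The softmax policies $x_i(s,a)\propto\exp(\theta_{i,s,a})$ are the strictly positive elements of $X$. The objectives are
$$J^m(x)=\frac1N\sum_iJ_i^m(x),\qquad J_i^m(x)=\mathbb E_x\sum_{k\ge0}\gamma_m^kr^m_{i,k}.$$
Learning starts from a given baseline $x_0\in X$ with a finite binary description.

**Communication**: In each synchronous round, every agent may send one message to each neighbor. The environment makes one step or is reset, on a prearranged schedule. Agents know their identifiers, neighbors, own baseline and the numerical parameters, including $N$ and $D$. They have private random coins.

Let $\langle u,v\rangle_N=N^{-1}\sum_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_N$. Unmarked norms are Euclidean, and $\Delta_M$ is the probability simplex. Put
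$$c=\sum_{k\ge0}\gamma^k(k+1)n_k,\qquad C=c\sqrt A,\qquad L=A\sum_{k\ge0}\gamma^k(k+1)^2n_k^2 .$$
Then $L\ge2c\ge2/(1-\gamma)$. Under polynomial growth, all three constants are bounded independently of $N$.

**Definition 1** *($\epsilon$-cover of the Pareto front) A family of policies is an $\epsilon$-cover if, for every $x\in X$, some member $y$ satisfies $J^m(y)\ge J^m(x)-\epsilon$ for all $m$.*

**Definition 2** *(Per-agent $\epsilon$-Pareto-stationarity) Let $\partial J^m(x)[u]$ denote the directional derivative. A policy $x$ is per-agent $\epsilon$-Pareto-stationary if*
$$\Gamma(x):=\max_{y\in X}\min_m\big\{2L\,\partial J^m(x)[y-x]-L^2\|y-x\|_N^2\big\}\le\epsilon. \tag{1}$$

This is a constrained form of the measure of Fliege & Svaiter (2000), normalized per agent as in Wang et al. (2026). It vanishes exactly when no feasible direction increases all objectives to first order.

### 2.2 Preliminaries

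Let $\mathbb E_x^{i,h,a}$ denote expectation under $x$ when agent $i$ is forced to play $a$ at time $h$. Define
$$G_i^m(x)(s,a)=\sum_{k\ge0}\gamma_m^k\sum_{h=0}^k\sum_{j\in\mathcal N_i^k}\mathbb E_x^{i,h,a}\big[\mathbf 1\{s_{i,h}=s\}\,r^m_{j,k}\big], \tag{2}$$
$$\psi_i(v;x_i)=\max_{e\in L(X_i-x_i)}\{2\langle v,e\rangle-\|e\|^2\}. \tag{3}$$
The maximizer in (3) is the projection of $v$ onto $L(X_i-x_i)$. We write $G_i\lambda=\sum_m\lambda^mG_i^m$.

**Lemma 1** *For $x,y\in X$, we have $\partial J^m(x)[y-x]=\langle G^m(x),y-x\rangle_N$ and $\|G_i^m(x)\|\le C$. Moreover,*
$$\Gamma(x)=\min_{\lambda\in\Delta_M}\frac1N\sum_i\psi_i(G_i(x)\lambda;x_i)\le C^2. \tag{4}$$
*If $x$ is a softmax policy with parameter $\theta$, then*
$$\min_{\lambda\in\Delta_M}\|\nabla_\theta\boldsymbol J(\theta)^\top\lambda\|^2\le\Gamma(x)/N. \tag{5}$$

The proof is in Appendix A.1. The left side of (5) is the stationarity measure of (Anonymous, n.d.). Under polynomial growth it is $\mathcal O(1/N)$ at every policy, so large networks call for the stronger criterion (1).

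## 3 Distributed algorithm with one exchange

The agents first collect local data, which they use to evaluate all later policies. They then share a sample of these data and compute the whole sequence of weights from it.

### 3.1 A uniform approximation of the policy gradient

Fix a horizon $H$ and a precision $q$. A *scenario* consists of the following independent variables, for all $i$ and $0\le h<H$:

- one initial joint state with law $\rho$;
- numbers $U_{i,h}$ uniform on $\{0,2^{-q},\dots,1-2^{-q}\}$;
- a successor $Y_{i,h}(z)\sim\mathcal P_i(\cdot|z)$ for each local configuration $z$.

A scenario and a policy determine a trajectory. At time $h$, agent $i$ plays the least $a$ with $U_{i,h}<\sum_{a'\le a}x_i(s_{i,h},a')$, unless its action is forced. It then moves to $Y_{i,h}(z)$, where $z$ is its current configuration.

Take $B$ independent scenarios. Define $g_i^m(x)$ from (2) by keeping the terms $k<H$, rounding rewards toward zero to multiples of $2^{-q}$, and replacing expectations by scenario averages. Define $f_i^m(x)$ from $J_i^m(x)$ in the same way. Then $\|g_i^m\|\le C$ and $|f_i^m|\le c$ always.

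By induction on $k$, the pair $(s_{j,k},a_{j,k})$ depends only on data and policies in $\mathcal N_j^k$. Hence $g_i^m$ depends only on $\mathcal N_i^{2H}$, and $f_i^m$ only on $\mathcal N_i^H$.

**Theorem 1** *Suppose $|r_i^m|\le1$. Let $\zeta>0$ and $\delta\in(0,1)$. Writing $\nu=n_{2H}SA$, choose successively the least positive integers $H,q,B$ such that*
$$\sum_{k\ge H}\gamma^k(k+1)n_k\le\frac\zeta3,\qquad 3cH\nu2^{-q}\le\frac\zeta3,\qquad B\ge\frac{18c^2}{\zeta^2}\Big((q+1)\nu+\log\frac{16NMSA}\delta\Big).$$
*With probability at least $1-\delta/4$, simultaneously for all $x\in X$, $i$ and $m$,*
$$\|g_i^m(x)-G_i^m(x)\|_\infty\le\zeta,\qquad|f_i^m(x)-J_i^m(x)|\le\zeta .$$

The proof is in Appendix A.2.

### 3.2 Critic step: scenarios from observed transitions

Scenarios can be assembled from ordinary episodes. With $\xi$ from Assumption 1 below, set
$$H_0=\Big\lceil\frac{\log(2/\xi)}{1-\gamma}\Big\rceil,\qquad E=\Big\lceil\frac{4BH+16\log(4N/(\xi\delta))}{\xi}\Big\rceil .$$

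---
**Algorithm 1:** Local records

1. Run $E$ episodes of $H_0$ steps under the uniform policy. Neighbors exchange their current states.
2. Agent $i$ stores its initial states in the first $B$ episodes. For each $z$, it fills its $BH$ entries $Y_{i,h}(z)$, in a fixed order, with the first $BH$ observed successors of $z$. It draws its numbers $U_{i,h}$ privately.
3. The *record* of $i$ consists of these data, its rounded rewards, its neighbor list and its baseline.
---

Let $w$ bound the length in bits of a record together with one extra flag.

### 3.3 Actor step: rehearsing the weights on a sample

Given weights $\lambda_0,\lambda_1,\dots$, the policies evolve by
$$e_{i,t}=\operatorname{Proj}_{L(X_i-x_{i,t})}\big(g_i(x_t)\lambda_t\big),\qquad x_{i,t+1}=x_{i,t}+\frac{e_{i,t}}{2L}. \tag{6}$$
The new policy is the midpoint of $x_{i,t}$ and another policy, so softmax policies remain softmax. Define
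$$p_i^m(\lambda_0,\dots,\lambda_t)=2\langle g_i^m(x_t),e_{i,t}\rangle-\|e_{i,t}\|^2 .$$
Then $\sum_m\lambda_t^mp_i^m=\psi_i(g_i(x_t)\lambda_t;x_{i,t})$.

For given weights, $x_{i,t}$ is determined by the records in $\mathcal N_i^{2Ht}$, by induction on $t$. For $t<T$, the number $p_i^m$ is therefore determined by the records in $\mathcal N_i^\kappa$, where $\kappa=2HT$. For a set $I$ of agents, write
$$\bar p^m=\frac1N\sum_ip_i^m,\quad\hat p^m=\frac1K\sum_{i\in I}p_i^m,\quad\bar\psi=\sum_m\lambda_t^m\bar p^m,\quad\hat\psi=\sum_m\lambda_t^m\hat p^m .$$
The hatted quantities require only the records within distance $\kappa$ of $I$.

For target accuracy $\epsilon$, set $\eta=\epsilon/50$, $\zeta=\sqrt{\eta/(SA)}$, and
$$T=\Big\lceil\frac{400L}{(1-\gamma)\epsilon}\Big\rceil,\quad K_\lambda=\Big\lceil\frac{108C^2}\eta\Big\rceil,\quad\ell=\log\frac{16MT(M+1)^{TK_\lambda}}\delta,\quad K=\min\Big\{N,\Big\lceil\frac{20C^2\ell}\eta\Big\rceil\Big\}.$$

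---
**Algorithm 2:** Weight schedule, computed without communication

For $t=0,\dots,T-1$:

1. Set $\lambda=\mathbf e_1$, where $\mathbf e_m$ is the $m$-th unit vector.
2. For $k=0,\dots,K_\lambda$:
   - Evaluate $\hat p^m$ and $\hat\psi$ at $(\lambda_0,\dots,\lambda_{t-1},\lambda)$. Let $m^*$ be the least minimizer of $\hat p^m$.
   - If $\hat\psi-\hat p^{m^*}\le\eta$, leave this loop. Otherwise set $\lambda\leftarrow\frac k{k+2}\lambda+\frac2{k+2}\mathbf e_{m^*}$.
3. Set $\lambda_t=\lambda$. If $\hat\psi\le16\eta$, return $\tau=t$ and $(\lambda_0,\dots,\lambda_{\tau-1})$.
---

Step 2 is the Frank–Wolfe method, which Sener & Koltun (2018) and (Anonymous, n.d.) also use for the weights. Here it has a second role: each $\lambda_t$ is described by at most $K_\lambda$ indices.

### 3.4 Overall distributed algorithm

---
**Algorithm 3:** MOMARL with one exchange

1. Run Algorithm 1.
2. Each agent independently joins $I$ with probability $K/N$ and sets its flag accordingly.
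3. **Local gathering.** Agent $i$ collects the records and flags in $\mathcal N_i^\kappa$.
4. **Exchange.** All records and flags within distance $\kappa$ of $I$ are flooded through the network.
5. Every agent runs Algorithm 2. All obtain the same schedule.
6. Agent $i$ computes $x_{i,\tau}$ by (6) from the records of step 3, and outputs it.
---

If a phase exhausts its budget without finishing, the agent outputs its baseline.

## 4 Pareto-stationary convergence of Algorithm 3

We use three assumptions.

**Assumption 1** *There is $\xi>0$ such that, under the uniform policy, $(1-\gamma)\sum_h\gamma^h\Pr(z_{i,h}=z)\ge\xi$ for every agent $i$ and local configuration $z$.*

**Assumption 2** *Rewards satisfy $|r_i^m|\le1$.*

**Assumption 3** *The graph is connected.*

After rescaling rewards, these follow from the assumptions of (Anonymous, n.d.), which require coverage of every global state-action pair under every softmax policy.

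The proof has three parts. We establish smoothness on the per-agent scale (Lemma 2), bound the costs of data collection and communication (Lemma 3), and show that one sample is valid for every possible schedule (Proposition 1).

**Lemma 2** *For $x,y\in X$ and all $m$,*
$$J^m(y)\ge J^m(x)+\langle G^m(x),y-x\rangle_N-\tfrac L2\|y-x\|_N^2 .$$

The proof is in Appendix A.1.

**Lemma 3** *(i) Algorithm 1 can be coupled with $B$ independent scenarios so that, with probability at least $1-\delta/4$, it records exactly these scenarios and all rounded rewards.*

*(ii) If $|I|\le2K$, steps 3 and 4 of Algorithm 3 finish within $D+(\kappa+2K)n_\kappa w$ rounds, with messages of $\mathcal O(\log(Nw))$ bits.*

The proof is in Appendix A.3. Let $\Lambda$ be the set of weights reachable from $\mathbf e_1$ by at most $K_\lambda$ updates of the form in step 2 of Algorithm 2, with arbitrary indices.

**Proposition 1** *Fix the records and let $\epsilon\le C^2$. With probability at least $1-\delta/4$ over $I$, we have $|I|\le2K$, every inner loop of Algorithm 2 meets its exit test, and*
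$$|\hat p^m-\bar p^m|\le\bar\psi/4+\eta,\qquad|\hat\psi-\bar\psi|\le\bar\psi/4+\eta \tag{7}$$
*for every $m$ and every nonempty list of at most $T$ weights from $\Lambda$.*

The proof is in Appendix A.4. We can now state the main result.

**Theorem 2** *Let Assumptions 1–3 hold, $0<\epsilon\le C^2$ and $\delta\in(0,1)$. For every baseline, with probability at least $1-\delta$, Algorithm 3 stops with $\tau<T$ and:*

*(i) $J^m(x_{t+1})\ge J^m(x_t)+\epsilon/(200L)$ for every $m$ and $t<\tau$;*

*(ii) $\Gamma(x_\tau)\le\epsilon$;*

*(iii) it uses $EH_0$ environment steps and at most*
$$D+E(H_0+1)+(\kappa+2K)n_\kappa w$$
*rounds, with messages of $\mathcal O(\log(Nw))$ bits.*

*In particular, for a softmax baseline and $\epsilon=400L/((1-\gamma)T)$,*
$$\min_{\lambda\in\Delta_M}\|\nabla_\theta\boldsymbol J(\theta_\tau)^\top\lambda\|^2\le\frac{400L}{(1-\gamma)NT}. \tag{8}$$
*Under polynomial growth of order $d$ and for $\epsilon\le1$, the algorithm uses $\tilde{\mathcal O}(1/\epsilon)$ environment steps and*
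$$D+\tilde{\mathcal O}\big((M+1/\epsilon)\,\epsilon^{-d-3}\big)\ \text{ rounds}. \tag{9}$$
*Each agent then performs a number of arithmetic operations polynomial in $M$, $1/\epsilon$ and $\log(N/\delta)$.*

The proof is in Appendix A.5. Here $\tilde{\mathcal O}$ hides powers of $\log(2NM/(\epsilon\delta))$ and constants depending on $S,A,\gamma,\xi,c_0,d$ and the description length of a local baseline. If $\epsilon>C^2$, the baseline already satisfies (ii).

Since $L\le2AN^2/(1-\gamma)^3$, the bound (8) is $\mathcal O(N/T)$ on every graph, with no residual terms. Under polynomial growth it is $\mathcal O(1/(NT))$. The diameter enters the round count once, instead of once per weight update.

The same kind of exchange also gives global optimality.

**Theorem 3** *Let Assumptions 1–3 and polynomial growth of order $d$ hold, and let $\epsilon,\delta\in(0,1)$. There is an algorithm with one exchange, $\tilde{\mathcal O}(\epsilon^{-2})$ environment steps and $D+\tilde{\mathcal O}((M+\epsilon^{-2})\epsilon^{-3d-6})$ rounds of logarithmic-size messages that defines a finite family $(x^\sigma)$ in $X$. With probability at least $1-\delta$:*

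*(i) the family is an $\epsilon$-cover of the Pareto front;*

*(ii) for every $\sigma$, agent $i$ can compute $x_i^\sigma$, and all agents can compute the same vector $\hat{\boldsymbol J}_\sigma$, with $\|\hat{\boldsymbol J}_\sigma-\boldsymbol J(x^\sigma)\|_\infty\le\epsilon$.*

The proof is in Appendix A.6. Suppose the agents are later given a monotone utility that is $1$-Lipschitz in the sup norm. Maximizing it over the $\hat{\boldsymbol J}_\sigma$ gives a policy that is $3\epsilon$-optimal in $X$, with no further messages or samples. Unlike in Theorem 2, the local computation is exponential in a polynomial of $1/\epsilon$ and $\log(NM/\delta)$.

## 5 Hard instances

Call an algorithm *$\epsilon$-successful* on a graph if, for every instance and baseline, with probability at least $2/3$ its output satisfies $\Gamma(x)\le\epsilon$ and $J^m(x)\ge J^m(x_0)-\epsilon$ for all $m$. This is weaker than the guarantee of Theorem 2. The bounds below hold even if agents know the graph and their own rewards, and share random coins.

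**Theorem 4** *(i) Suppose the graph is volume-doubling: $|\mathcal N_i^{2r}|\le2^d|\mathcal N_i^r|$ for all $i$ and real $r>0$. For $M\ge2$, every $\epsilon$-successful algorithm needs at least $(1-4(2000\epsilon)^{1/d})D$ rounds, whatever its message size.*

*(ii) Suppose messages have $\beta$ bits. Let $k\le\min\{M/4,\,1/(32000\epsilon)\}$ be a positive integer. On a path with $1/\epsilon\le N\le kM/(26\beta)$, every $\epsilon$-successful algorithm needs more than $3D/2$ rounds.*

The proof is in Appendix A.7. Volume doubling gives $|\mathcal N_i^k|\le(4k)^d$ for $k\ge1$, so (9) applies and $D\ge N^{1/d}/4$. With the other parameters fixed and $N\to\infty$, the optimal number of rounds on every such graph thus lies between $(1-\mathcal O(\epsilon^{1/d}))D$ and $(1+o(1))D$.

For the additive term, take the largest admissible $k$ and $N$ in (ii). Any bound $D+\tilde{\mathcal O}(F(M,\epsilon))$ with logarithmic-size messages must then have $F=\tilde\Omega(M/\epsilon)$ for small $\epsilon$ and $M\ge1/\epsilon$. Hence the linear dependence on $M$ in (9) is optimal up to logarithms.

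## 6 Conclusions

One network-wide exchange suffices to reach Pareto-stationarity while improving every objective, and on volume-doubling graphs its duration is asymptotically optimal. The gain is for networks of large diameter, since the additive term has a large exponent in $1/\epsilon$. The optimal exponent remains open, as does a polynomial additive term on graphs of exponential growth. The method uses tabular local spaces and shares local data. We have not tested it numerically.

# A Appendix

The set in (3) is convex and contains $0$. Its maximizer $e$ therefore satisfies $\|e\|^2\le\langle v,e\rangle$, and so
$$\|e\|^2\le\psi_i(v;x_i)\le\|v\|^2. \tag{10}$$

## A.1 Proofs of Lemmas 1 and 2

**Derivatives.** Fix $m$ and let $W_{j,k}(x)=\mathbb E_xr^m_{j,k}$. Give each *slot* $(i,h)$ with $h\le k$ its own copy of $x_i$. As a sum over trajectories, $W_{j,k}$ is multilinear in the slots. When all slots hold policies, it does not depend on those with $i\notin\mathcal N_j^k$.

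Let $u=y-x$ and $|u_i|=\max_s\sum_a|u_i(s,a)|\le\sqrt A\|u_i\|$. Put the corresponding components of $u$ in one or two slots, and policies in the others. If one of these slots has $i\notin\mathcal N_j^k$, the result is zero by linearity. Otherwise, summing absolute trajectory weights backward in time bounds it by $|u_i|$ or $|u_i||u_{i'}|$, respectively.

The first derivative of $W_{j,k}$ is the sum of the one-slot terms, and slot $(i,h)$ contributes
$$\sum_{s,a}u_i(s,a)\,\mathbb E_x^{i,h,a}\big[\mathbf 1\{s_{i,h}=s\}r^m_{j,k}\big].$$
Along the segment from $x$ to $y$, the second derivative has absolute value at most
$$\Big((k+1)\sum_{i\in\mathcal N_j^k}|u_i|\Big)^2\le A(k+1)^2n_k\sum_{i\in\mathcal N_j^k}\|u_i\|^2 .$$
Multiply by $\gamma_m^k/N$ and sum over $j$ and $k$. The series converge uniformly because $n_k\le N$. Since $i\in\mathcal N_j^k$ is equivalent to $j\in\mathcal N_i^k$, the first derivative of $J^m$ is $\langle G^m,u\rangle_N$, and the second is at most $L\|u\|_N^2$ in absolute value. Taylor's theorem gives Lemma 2.

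By (2), $\sum_s|G_i^m(s,a)|\le c$ for each $a$, so $\|G_i^m\|\le C$. The same computation applies to $g_i^m$.

**Formula (4).** Substitute $e=L(y-x)$ in (1) and replace $\min_m$ by $\min_\lambda$. The expression is concave in $e$ and linear in $\lambda$, so the minimax theorem applies. The inner maximum then separates over agents. The bound $C^2$ follows from (10).

**Inequality (5).** Fix $\lambda$. Put $v_i=G_i\lambda$ and $\bar v_i(s)=\sum_ax_i(s,a)v_i(s,a)$. The chain rule gives
$$e_i(s,a):=N\frac{\partial(\lambda^\top\boldsymbol J)}{\partial\theta_{i,s,a}}=x_i(s,a)\big(v_i(s,a)-\bar v_i(s)\big).$$
The rows of $e_i$ sum to zero, and $|e_i(s,a)|\le2c\,x_i(s,a)\le Lx_i(s,a)$. Hence $e_i\in L(X_i-x_i)$. Also
$$\langle v_i,e_i\rangle=\sum_{s,a}x_i(s,a)\big(v_i(s,a)-\bar v_i(s)\big)^2\ge\|e_i\|^2 .$$
Thus $N^{-1}\sum_i\psi_i(v_i;x_i)\ge\|e\|_N^2=N\|\nabla_\theta\boldsymbol J^\top\lambda\|^2$. Minimize over $\lambda$. $\square$

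## A.2 Proof of Theorem 1

Let $X^q=\prod_iX_i^q$ be the set of policies whose entries are multiples of $2^{-q}$. Obtain $\bar x\in X^q$ from $x$ by rounding every cumulative sum $\sum_{a'\le a}x_i(s,a')$ upward. The numbers $U_{i,h}$ lie on the same grid, so $x$ and $\bar x$ select the same actions in every scenario. Therefore $g(x)=g(\bar x)$ and $f(x)=f(\bar x)$.

By locality, each of the at most $2NMSA$ scalar estimates ranges over at most $2^{(q+1)\nu}$ empirical means as $x$ varies. Each is a mean of $B$ independent variables in $[-c,c]$. By Hoeffding's inequality, it deviates from its expectation by more than $\zeta/3$ with probability at most $2e^{-B\zeta^2/(18c^2)}$. The union bound gives failure probability at most $\delta/4$.

It remains to bound the bias. Truncation contributes at most $\zeta/3$, and reward rounding at most $c2^{-q}$. Realize each $U_{i,h}$ by rounding down a continuous uniform variable. With the continuous variables, each forced or unforced trajectory has its exact law. The two versions of an estimate agree unless one of the relevant variables falls within $2^{-q}$ above a cumulative sum. This has probability at most $H\nu2^{-q}$, and so contributes at most $2cH\nu2^{-q}$. The total bias is at most $2\zeta/3$. $\square$

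## A.3 Proof of Lemma 3

(i) For each $(i,z)$, draw in advance an infinite stack of independent samples from $\mathcal P_i(\cdot|z)$. Take the stacks independent of each other and of the initial states. Let each visit to $z$ by agent $i$ consume the next entry. This generates the correct process, because each entry is used at most once and is selected on the basis of the past.

The first $BH$ entries of the stacks, the first $B$ initial states and the private numbers form $B$ independent scenarios. Algorithm 1 records them, and all rewards, if every $(i,z)$ is visited at least $BH$ times.

Since $\gamma^{H_0}\le\xi/2$, Assumption 1 implies that an episode visits $(i,z)$ with probability at least $\xi/2$. The number of such episodes is binomial, with mean at least $2BH+8\log(4N/(\xi\delta))$. By Chernoff's bound, it is below $BH$ with probability at most $\xi\delta/(4N)$. Assumption 1 also implies that there are at most $N/\xi$ pairs $(i,z)$. A union bound proves (i).

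(ii) Split records into packets of the form (identifier, position, bit). Local gathering has $\kappa$ stages. In stage $r$, each agent forwards the records of its $(r-1)$-ball, which takes at most $n_\kappa w$ rounds.

Each agent now knows whether it is within distance $\kappa$ of $I$. If so, it injects its own record. There are at most $P=2Kn_\kappa w$ injected packets. In every round, each agent sends to all neighbors one injected packet that it holds and has not yet sent, if there is one.

We recall the pipelining argument of Topkis (1985). Fix a packet. We claim that, after round $r+k$, an agent at distance $r$ from its origin has sent either this packet or at least $k$ distinct packets. This is clear for $r=0$ or $k=0$.

Otherwise use induction on $r+k$. Suppose that after round $r+k-1$ the agent has not sent the packet and has sent only $k-1$ others. Its predecessor on a shortest path has by then sent the packet or $k$ distinct packets. So the agent holds an unsent packet and sends one in round $r+k$. This proves the claim. With $k=P$, every agent has the packet by round $D+P$. $\square$

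## A.4 Proof of Proposition 1

If $K=N$, then $I$ contains all agents and (7) is trivial. Suppose $K<N$.

Fix a list of weights and an index $m$. The numbers $p_i^m$ are then independent of $I$. By (10), $\|e_{i,t}\|\le C$, and so
$$|p_i^m|\le3C\|e_{i,t}\|\le3C^2,\qquad\frac1N\sum_i(p_i^m)^2\le9C^2\bar\psi .$$
Hence $\hat p^m-\bar p^m$ is a sum of independent centered variables, each bounded by $3C^2/K$, with total variance at most $9C^2\bar\psi/K$. Put $u=C^2\ell/K\le\eta/20$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\hat p^m-\bar p^m|\le\sqrt{18\bar\psi u}+2u\le\bar\psi/4+20u\le\bar\psi/4+\eta .$$

Since $|\Lambda|\le(M+1)^{K_\lambda}$, there are at most $T(M+1)^{TK_\lambda}$ lists. The union bound over lists and $m$ costs $\delta/8$. Averaging with the last weight of the list gives the second inequality in (7). Also, $K\ge1000\ell$ gives $\Pr(|I|>2K)\le e^{-K/3}\le\delta/16$.

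Now consider an inner loop, assuming $|I|\le2K$. The function $\psi_i(\cdot;x_i)$ is convex, and its gradient $2\operatorname{Proj}(\cdot)$ is $2$-Lipschitz. Thus $\hat\psi$ is convex in the last weight $\lambda$. Its $m$-th partial derivative is $\hat p^m$ plus a term independent of $m$. The loop is therefore the Frank–Wolfe method on $\Delta_M$, and $\hat\psi-\min_m\hat p^m$ is its duality gap.

For a step $\alpha(\lambda'-\lambda)$, the linearization error of $\hat\psi$ is at most $(|I|/K)(2C\alpha)^2\le8C^2\alpha^2$. So its curvature constant satisfies $C_f\le16C^2$. Jaggi (2013, Theorem 2) shows that, for a convex differentiable function on a compact convex set, $K_\lambda\ge2$ Frank–Wolfe steps with sizes $2/(k+2)$ produce an iterate with gap at most $27C_f/(4(K_\lambda+2))$. This is at most $\eta$. $\square$

## A.5 Proof of Theorem 2

Work on the events of Theorem 1, Lemma 3(i) and Proposition 1, which together have probability at least $1-\delta$. Then $\|g_i^m(x)-G_i^m(x)\|\le\sqrt\eta$ for all $x$. The weights chosen by Algorithm 2 depend on $I$, but they lie in $\Lambda$, so (7) applies to them.

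**An iteration that does not stop.** Here $\hat\psi>16\eta$, so (7) gives $\bar\psi>12\eta$. By the exit test and (7),
$$\bar p^m\ge\hat p^m-\bar\psi/4-\eta\ge\hat\psi-\bar\psi/4-2\eta\ge\bar\psi/2-3\eta>3\eta .$$
Lemma 2 and (6) now give, for every $m$,
$$\begin{aligned}4L\big(J^m(x_{t+1})-J^m(x_t)\big)&\ge2\langle G^m(x_t),e_t\rangle_N-\tfrac12\|e_t\|_N^2\\&\ge\bar p^m+\tfrac12\|e_t\|_N^2-2\sqrt\eta\,\|e_t\|_N\\&\ge\bar p^m-2\eta>\eta .\end{aligned}$$
This proves (i). If $T$ such iterations occurred, $J^m$ would increase by more than $T\epsilon/(200L)\ge2/(1-\gamma)$. That is impossible, so the algorithm stops with $\tau<T$.

**The stopping iteration.** Here $\hat\psi\le16\eta$, so (7) gives $\bar\psi\le68\eta/3$. Let
$$\Psi=\frac1N\sum_i\psi_i(G_i(x_\tau)\lambda_\tau;x_{i,\tau}),$$
and let $e^*$ collect the maximizers. By (10), $\|e^*\|_N^2\le\Psi$. Using $e^*$ as a feasible point for the estimated gradients gives
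$$\Psi\le\bar\psi+2\sqrt{\eta\Psi}\le\bar\psi+\Psi/2+2\eta .$$
By (4), $\Gamma(x_\tau)\le\Psi\le2\bar\psi+4\eta<50\eta=\epsilon$. This proves (ii), and (8) follows from (5).

**Costs.** Algorithm 1 takes $E(H_0+1)$ rounds including resets, so Lemma 3(ii) gives (iii). Apart from the baseline, a record has
$$\mathcal O\big(n_1\log(2NS)+MSAq+BH(q+\xi^{-1}\log(2S))\big)$$
bits. Under polynomial growth, $c,C,L=\mathcal O(1)$ and $H,q,\nu=\tilde{\mathcal O}(1)$. Hence
$$B,E,T,K_\lambda,\kappa=\tilde{\mathcal O}(\epsilon^{-1}),\quad K=\tilde{\mathcal O}(\epsilon^{-3}),\quad n_\kappa=\tilde{\mathcal O}(\epsilon^{-d}),\quad w=\tilde{\mathcal O}(M+\epsilon^{-1}).$$
This gives (9).

Each agent simulates at most $T$ updates on at most $2K+1$ balls of size at most $n_\kappa$. One gradient evaluation uses $BHA$ forced trajectories of length $H$ on at most $n_{2H}$ agents. The remaining work consists of inner products and projections onto simplices. The operation count is therefore polynomial as claimed. $\square$

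## A.6 Proof of Theorem 3

The proof uses random partitions in the style of Calinescu et al. (2005), sparse mixed strategies (Lipton & Young, 1994), and the convexifying effect of many small participants (Starr, 1969). Vector inequalities are coordinatewise.

Run Algorithm 1 with $\zeta=\epsilon/7$, and put $F(x)=N^{-1}\sum_jf_j(x)\in\mathbb R^M$. Except with probability $\delta/2$,
$$\|F(x)-\boldsymbol J(x)\|_\infty\le\zeta\quad\text{for all }x\in X. \tag{11}$$

**Partitions.** Choose $l_0=\tilde{\mathcal O}(1/\epsilon)$ such that $R=2l_0H$ satisfies $(\log n_R)/l_0\le\zeta/(4c)$. Every agent draws an independent uniform key of $\mathcal O(\log(Nc/\zeta))$ bits, so that a tie has probability at most $\zeta/(4c)$. Ties are broken by identifier.

For $1\le l\le l_0$, assign agent $i$ to the *center* with least key in $\mathcal N_i^{(2l-1)H}$. Agents with the same center form a cluster, of size at most $n_R$. Call $j$ *interior* if its cluster contains $\mathcal N_j^H$.

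Agent $j$ is interior whenever the least key of $\mathcal N_j^{2lH}$ lies in $\mathcal N_j^{2(l-1)H}$. Using $1-u\le\log(1/u)$,
$$\Pr(j\text{ is not interior})\le\log\frac{|\mathcal N_j^{2lH}|}{|\mathcal N_j^{2(l-1)H}|}+\frac\zeta{4c}.$$
The average over $l$ telescopes and is at most $\zeta/(2c)$. Call a partition *good* if at most a fraction $\zeta/c$ of the agents are not interior. By Markov's inequality, some $l$ gives a good partition with probability at least $1/2$. Repeat with $u_0=\lceil\log_2(4/\delta)\rceil$ independent sets of keys. Except with probability $\delta/4$, one of the $u_0l_0$ partitions is good.

For a partition, a cluster $Q$ and $y\in X^q$, define
$$\Phi_Q(y_Q)=\frac1{|Q|}\sum_{j\in Q\text{ interior}}f_j(y),\qquad\Phi(y)=\sum_Q\frac{|Q|}N\Phi_Q(y_Q).$$
By locality, $\Phi_Q$ depends only on $y_Q$. For a good partition,
$$\|\Phi(y)-F(y)\|_\infty\le\zeta. \tag{12}$$

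**The family.** Put
$$K_1=\lceil8c^2(q+1)SAn_R/\zeta^2\rceil,\qquad K_2=\lceil2c^2\log(2M)/\zeta^2\rceil .$$
A *price* is an average of $K_1$ of the vectors $\mathbf e_m$, with repetition allowed. For a price $\mu$, let $y^\mu_Q$ be the lexicographically first maximizer of $\mu^\top\Phi_Q$ over $\prod_{i\in Q}X_i^q$.

Every agent draws an independent uniform label in $\{1,\dots,K_2\}$. An index $\sigma$ consists of one of the $u_0l_0$ partitions and a list of prices $\mu_1,\dots,\mu_{K_2}$. In $x^\sigma$, cluster $Q$ plays $y_Q^{\mu_k}$, where $k$ is the label of its center. There are at most $\Sigma=u_0l_0M^{K_1K_2}$ indices. Set
$$\ell'=\log(16M\Sigma/\delta),\qquad K'=\lceil4c^2n_R\ell'/\zeta^2\rceil=\tilde{\mathcal O}(\epsilon^{-2d-6}).$$
If $N\le K'$, flood all records and use instead the family $X^q$ with estimates $F$. The theorem then follows from (11) and $F(x)=F(\bar x)$. Assume now that $N>K'$.

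**The exchange.** Append keys and labels to the records. Then $x_i^\sigma$ is determined by the records in $\mathcal N_i^{3R}$, and $f_j(x^\sigma)$ by those in $\mathcal N_j^{4R}$. Run steps 2–4 of Algorithm 3 with $K'$ and $4R$ in place of $K$ and $\kappa$. Since $w=\tilde{\mathcal O}(M+\epsilon^{-2})$ and $E=\tilde{\mathcal O}(\epsilon^{-2})$, Lemma 3 gives the stated costs, provided $|I|\le2K'$. This fails with probability at most $\delta/16$.

Put $\hat{\boldsymbol J}_\sigma=\sum_{j\in I}f_j(x^\sigma)/K'$. By Bernstein's inequality and a union bound, except with probability $\delta/8$, all $\sigma$ satisfy
$$\|\hat{\boldsymbol J}_\sigma-F(x^\sigma)\|_\infty\le c\sqrt{2\ell'/K'}+2c\ell'/(3K')\le\zeta .$$
With (11), this proves (ii).

**The cover.** Condition on the scenarios and keys. Different clusters have independent labels, and $\sum_Q(|Q|/N)^2\le n_R/N$. By Hoeffding's inequality, except with probability $M\Sigma e^{-\zeta^2N/(2c^2n_R)}\le\delta/16$,
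$$\Phi(x^\sigma)\ge\frac1{K_2}\sum_k\Phi(y^{\mu_k})-\zeta\mathbf 1\quad\text{for all }\sigma. \tag{13}$$

Fix a good partition and $x\in X$. Given $\lambda\in\Delta_M$, let $\mu$ be the empirical distribution of $K_1$ draws from $\lambda$. A cluster has at most $2^{(q+1)SAn_R}$ policies, so Hoeffding's maximal inequality gives
$$\mathbb E\max_{y_Q}|(\mu-\lambda)^\top\Phi_Q(y_Q)|\le c\sqrt{2(q+1)SAn_R/K_1}\le\zeta/2 .$$
Averaging over clusters shows that some price $\mu$ satisfies $|(\mu-\lambda)^\top\Phi(y)|\le\zeta/2$ for all $y\in X^q$. Since $y^\mu$ maximizes $\mu^\top\Phi$, we obtain $\lambda^\top\Phi(y^\mu)\ge\lambda^\top\Phi(\bar x)-\zeta$.

Such a price exists for every $\lambda$. The minimax theorem therefore gives a distribution on prices with $\mathbb E\,\Phi(y^\mu)\ge\Phi(\bar x)-\zeta\mathbf 1$. Draw $K_2$ prices from it. By Hoeffding's inequality, with probability at least $1/2$ they satisfy $K_2^{-1}\sum_k\Phi(y^{\mu_k})\ge\Phi(\bar x)-2\zeta\mathbf 1$, so such a list exists.

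For the corresponding $\sigma$, (13) gives $\Phi(x^\sigma)\ge\Phi(\bar x)-3\zeta\mathbf 1$. Applying (11) and (12) on both sides, with $F(\bar x)=F(x)$, yields $\boldsymbol J(x^\sigma)\ge\boldsymbol J(x)-7\zeta\mathbf 1$. This proves (i). The failure probabilities sum to at most $\delta$. $\square$

## A.7 Proof of Theorem 4

**Instances.** Every agent has one state and actions $0$ and $1$, so the environment carries no information between agents. All discounts equal $\gamma$. Action $0$ earns nothing and is the baseline.

Take disjoint sets $\mathcal U_1,\dots,\mathcal U_k,\mathcal V$, each of size $\lceil2000\epsilon N\rceil=:\mu N$. All other agents have zero rewards. Let $x_i$ now denote the probability of action $1$, and put
$$a_j=\frac1N\sum_{i\in\mathcal U_j}x_i,\qquad b=\frac1N\sum_{i\in\mathcal V}x_i .$$
The rewards in $\mathcal U=\bigcup_j\mathcal U_j$ encode a matrix $\chi\in\{-1,1/8\}^{k\times M_0}$. The rewards in $\mathcal V$ encode a position $(j^*,m^*)$. They are chosen so that the $1+k+M_0$ objectives, multiplied by $1-\gamma$, are:

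- $b-\frac12\sum_ja_j$;
- $a_{j^*}-b/2$, and $a_j+b$ for each $j\ne j^*$;
- $\sum_j\chi_{jm}a_j+b\,\mathbf 1\{m\ne m^*\}$ for each $m\le M_0$.

For a successful output, all these expressions are at least $-\epsilon$. Writing $a=a_{j^*}$, we get
$$\sum_ja_j\le2b+2\epsilon,\qquad b\le2a+2\epsilon. \tag{14}$$
We claim that a successful output has $b>8\epsilon$ exactly when $\chi_{j^*m^*}=1/8$.

Suppose $\chi_{j^*m^*}=-1$. Then $-a+\frac18(\sum_ja_j-a)\ge-\epsilon$. With (14), this gives $9a\le4a+14\epsilon$. Hence $b\le38\epsilon/5<8\epsilon$.

Suppose $\chi_{j^*m^*}=1/8$ and $b\le8\epsilon$. Then $a\le18\epsilon$, so $a,b\le\mu/2$. Let $t=1/(208L)$. Increase $x_i$ by $t\mu(1-x_i)/(\mu-a)$ on $\mathcal U_{j^*}$, and by $\frac32t\mu(1-x_i)/(\mu-b)$ on $\mathcal V$. These increments are at most $2t(1-x_i)$ and $3t(1-x_i)$, so the move is feasible. Counting both action coordinates, its squared $\|\cdot\|_N$-norm is at most $26t^2\mu$.

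The move increases $a$ by $t\mu$ and $b$ by $\frac32t\mu$. It therefore increases every objective by at least $t\mu/8$. By (1),
$$\Gamma(x)\ge\frac{Lt\mu}4-26L^2t^2\mu=\frac\mu{1664}>\epsilon,$$
a contradiction. This proves the claim.

**Part (i).** Assume the stated bound is positive, and put $r=2D(2000\epsilon)^{1/d}<D/2$. Applying doubling $\lceil\log_2(D/r)\rceil$ times shows that every ball of radius $r$ has at least $N(r/2D)^d=2000\epsilon N$ agents. Take $k=1$, and choose $\mathcal U$ and $\mathcal V$ inside the $r$-balls around two agents at distance $D$.

Keep only the objectives $b-a/2$ and $a-b/2$, repeating one if $M>2$. The improving move above shows that success requires $b>8\epsilon$. If the rewards in $\mathcal U$ are replaced by zero, success requires $b\le2\epsilon$. In fewer than $D-2r$ rounds, the outputs in $\mathcal V$ have the same joint law in the two instances. They cannot succeed with probability $2/3$ in both.

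**Part (ii).** We reduce from a two-party problem, as is standard for distributed lower bounds (Das Sarma et al., 2012). Let $M_0=M-k-1\ge M/2$. Since $N\ge1/\epsilon$, we have $(k+1)\mu\le2k\cdot4000\epsilon\le1/4$. Place $\mathcal U$ at the left end of the path and $\mathcal V$ at the right end. Their distance $D'$ satisfies $3N/4<D'<N$.

Suppose the algorithm takes fewer than $2D'$ rounds. Consider the messages sent rightward by the last agent of $\mathcal U$. Its first $D'$ messages do not depend on the rewards in $\mathcal V$. Its later messages cannot influence $\mathcal V$ before round $2D'$.

Thus Alice, knowing $\chi$ and the shared coins, can compute the first $D'$ messages. From these, Bob, knowing $(j^*,m^*)$ and the coins, can compute the outputs in $\mathcal V$. By the claim, he recovers $\chi_{j^*m^*}$ with probability at least $2/3$.

Take $\chi$ uniformly random, and let $h_2$ be the binary entropy. By Fano's inequality, given the coins, Alice's transmission carries at least $1-h_2(1/3)>1/13$ bits about each entry. The entries are independent, so
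$$\beta D'>kM_0/13\ge kM/26\ge\beta N .$$
This contradicts $D'<N$. The algorithm therefore needs at least $2D'>3D/2$ rounds. $\square$
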